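# On the Learning Curve of Truncated Kernel Methods: a Sharp Analysis for Non-smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the error of a kernel-based method depends on the target-kernel alignment when the loss is convex but possibly non-smooth. For the standard method (KM) and its spectrally truncated version (TKM), Wang et al. (2024) derived upper bounds through the kernel complexity. We show that the error is governed by a smaller quantity, the bias-variance formula of truncated kernel ridge regression. Our upper bound needs no source or decay condition, and it can be polynomially smaller than the kernel complexity bound. A matching lower bound holds for each kernel matrix, target and choice of tuning parameters. Under a small-leverage condition, we also find the exact leading constant. The results cover quantile regression without moment assumptions on the noise, and the excess risk bound extends to misspecified targets.

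## 1 Introduction

The accuracy of a kernel-based method depends on the spectrum of the kernel matrix and on how the target aligns with its eigenvectors. For the squared loss, this dependence is known exactly. Amini et al. (2022) computed the risk of truncated kernel ridge regression (KRR) and deduced that truncation removes the **saturation effect**. They left other losses open.

Wang et al. (2024) took up this question for convex, locally Lipschitz losses. Let $\mu_j$ be the eigenvalues of the kernel matrix and $\xi_j^*$ the alignment scores. Suppose that $\sum_j\xi_j^{*2}\mu_j^{-2\gamma}\le u^2$ with $\gamma\ge\frac12$, and put $\eta=\min\{\gamma,1\}$. Their Theorem 4.2 states that, with probability at least $1-\iota$, the estimator truncated at level $r$ satisfies

$$\max\big\{\|\widehat f_{\lambda,r}-f^*\|_n^2,\ \mathcal E(\widehat f_{\lambda,r})-\mathcal E(f^*)\big\}\le C\Big(\delta_{n,r}^{4\eta}+\lambda^{2\eta}+\sum_{j>r}\xi_j^{*2}\Big),\tag{1}$$

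provided $\max\{\delta_{n,r}^2,\sum_{j>r}\xi_j^{*2}\}\le\lambda\le1$. Here $\delta_{n,r}$ is a critical radius of the kernel complexity.

Kernel complexity measures the trace of the ridge smoother. The variance of KRR is determined by the trace of its *square*, which can be far smaller. For a non-smooth loss it is not evident which trace is correct, since the score of an observation jumps as the fit moves, and the fit depends on all observations. We prove that the smaller trace is correct.

### 1.1 Contributions

(i) Theorem 4.1 and Corollary 4.2 replace the right side of (1) by the risk formula of truncated KRR plus $\log(e/\iota)/n$. In an example, this improves the rate from $n^{-2/3}$ to $n^{-1}$. We also obtain excess risk rates for $0<\gamma<\frac12$, a regime that Wang et al. (2024) leave open.

(ii) Theorem 4.3 shows that the same formula is a lower bound on every instance. In particular, KM saturates for the whole loss family.

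(iii) Theorem 4.4 shows that TKM is asymptotically equivalent to an explicit weighted KRR, so that its error is determined up to a factor $1+o_P(1)$.

### 1.2 Related Work

For the squared loss, Dhillon et al. (2013) compare truncation with ridge regression instance by instance, and Kim et al. (2026) treat random designs. Li et al. (2023) prove saturation of KRR.

The closest result for another loss is by Bach (2010). He expands the fixed-design risk of regularized logistic regression in terms of the squared smoother, using self-concordance. Marteau-Ferey et al. (2019) give effective dimension bounds for more general self-concordant losses. These arguments need three derivatives. For non-smooth losses, the bounds known to us use Rademacher or kernel complexities (Alquier et al., 2019; Wang et al., 2024), or a supremum version of the effective dimension (Kalogridis, 2026).

Several of our tools have earlier sources. Splitting the spectrum into a head and a tail is standard in work on benign overfitting (Bartlett et al., 2020), and Lecué & Shang (2026) minimize out the tail to form an effective empirical risk. Leave-one-out analysis of M-estimators was developed for random designs by El Karoui (2018). Madrid Padilla & Chatterjee (2022) measure quantile errors by a Huber function. We also use the convexity argument of Pollard (1991) and pseudo-responses as in Cox (1983). The new steps are a self-improving moment bound for the score vector (Lemma A.2) and a leave-one-out calculation under exponential tilting (Lemma D.1).

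## 2 Preliminaries

**Background on RKHS.** Let $K$ be a kernel with $K(\mathbf x,\mathbf x)\le\kappa^2$ and reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. The design $\mathbf x_1,\dots,\mathbf x_n$ is fixed. The matrix $\mathbf K=\{K(\mathbf x_i,\mathbf x_j)/n\}$ has eigenvalues $\mu_1\ge\dots\ge\mu_n>0$ and orthonormal eigenvectors $\mathbf u_j$. The minimum-norm interpolant of $\theta\in\mathbb R^n$ has squared norm $\theta^\top\mathbf K^{-1}\theta/n$, and Cauchy–Schwarz gives

$$\|\theta\|_\infty^2\le\kappa^2\,\theta^\top\mathbf K^{-1}\theta/n.\tag{2}$$

**Problem setup.** The responses $Y_i$ are independent, and the loss $L$ is convex in its second argument. The target $f^*$ minimizes $\mathcal E(f)=\frac1n\sum_i\mathbb EL(Y_i,f(\mathbf x_i))$, where only differences of losses need be integrable. We write

$$\|f\|_n^2=\frac1n\sum_if(\mathbf x_i)^2,\qquad\theta^*=(f^*(\mathbf x_i))_i,\qquad\xi_j^*=\frac{\langle\mathbf u_j,\theta^*\rangle}{\sqrt n},\qquad\|f^*\|_{K,r}^2=\sum_{j\le r}\frac{\xi_j^{*2}}{\mu_j}.$$

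We do not require $f^*\in\mathcal H_K$. When it holds, $\|f^*\|_{K,r}\le\|f^*\|_K$.

**The ridge curve.** For $\lambda\ge0$ and $1\le r\le n$, let $s_j=\frac{\mu_j}{\mu_j+\lambda}\mathrm I_{\{j\le r\}}$ and $S=\sum_js_j\mathbf u_j\mathbf u_j^\top$. Put $N_1=\sum_js_j$, $N_2=\sum_js_j^2$ and

$$\mathcal Q=\mathcal Q(\lambda,r)=\sum_{j=1}^n(1-s_j)^2\xi_j^{*2}+\frac{N_2}n.$$

This is the risk of truncated KRR under unit noise variance (Amini et al., 2022). In comparison, the squared kernel complexity $\frac1n\sum_{j\le r}\min\{\lambda,\mu_j\}$ lies between $\lambda N_1/n$ and $2\lambda N_1/n$. We also need the leverage

$$h=\max_i(S^2)_{ii}\le\frac{\kappa^2}{n(\lambda+\mu_r)},\tag{3}$$

where the inequality follows from $S^2\preceq\mathbf K/(\lambda+\mu_r)$.

## 3 Standard Kernel-based Method

The standard estimator $\widehat f_\lambda$ minimizes

$$\frac1n\sum_{i=1}^nL(Y_i,f(\mathbf x_i))+\lambda\|f\|_K^2\tag{4}$$

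over $\mathcal H_K$. It corresponds to $r=n$.

### 3.1 Technical Assumptions

Let $\ell_i(t)=L(Y_i,\theta_i^*+t)-L(Y_i,\theta_i^*)$ and $\bar\ell_i=\mathbb E\ell_i$. For $D\in[1,\infty]$, let $\omega(t)=t^2$ if $|t|\le D$, and $\omega(t)=2D|t|-D^2$ otherwise.

**Assumption 3.1.** There are constants $M$ and $0<c_0\le c_1$ such that each $\ell_i-\bar\ell_i$ is almost surely $M$-Lipschitz, and $c_0\omega\le\bar\ell_i\le c_1\omega$.

The squared loss with bounded noise satisfies this with $D=\infty$. For a Lipschitz loss, convexity shows that it holds with $D=1$ as soon as $\bar\ell_i(t)\asymp t^2$ on a fixed neighborhood of zero. This covers:

- the check loss, if the conditional densities are bounded above and below near the quantile;
- the Huber loss, if the noise is within half the threshold with probability bounded below;
- the logistic loss, if $f^*$ is bounded.

The curvature assumption of Wang et al. (2024), applied to a perturbation at one design point, gives $\bar\ell_i(t)\asymp t^2$ on an interval of length proportional to $\sqrt n$. For Lipschitz losses, our assumption is therefore weaker. A loss that is only locally Lipschitz can be continued linearly outside $|t|\le t_0$. Any solution whose errors at the design points are below $t_0$ also solves the modified problem.

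Under Assumption 3.1, $\bar\ell_i'(0)=0$. Hence the score $g_i=\ell_i'(0)$ exists almost surely, with $\mathbb Eg_i=0$ and $|g_i|\le M$. For lower bounds, the scores must be random.

**Assumption 3.2.** $\operatorname{Var}(g_i)\ge\sigma^2>0$ for all $i$.

Constants $c,C$ depend only on $M,c_0,c_1$, and on $\sigma$ when Assumption 3.2 is used. The constant $C_u$ may also depend on $\kappa u$. Under polynomial decay, constants may further depend on $\kappa$ and the decay parameters.

### 3.2 Two-sided Bounds for the Standard Method

**Theorem 3.3.** *Let $r=n$, $\lambda>0$ and $\iota\in(0,1)$. Suppose that Assumption 3.1 holds, $\|f^*\|_K\le u$ and $h(N_2+\log(e/\iota))\le c$. With probability at least $1-\iota$,*

$$\max\big\{\|\widehat f_\lambda-f^*\|_n^2,\ \mathcal E(\widehat f_\lambda)-\mathcal E(f^*)\big\}\le C_u\Big(\mathcal Q+\frac{\log(e/\iota)}n\Big).$$

*Under Assumptions 3.1 and 3.2 alone, $\|\widehat f_\lambda-f^*\|_n^2\ge c\mathcal Q$ with probability at least $1-e^{-c(1+n\mathcal Q)}$.*

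To see the gain over kernel complexity, take $\mathbf K=(\mathbf 1\mathbf 1^\top+I)/(2n)$, which is a Gaussian kernel matrix at mutually equidistant points. Let $f^*$ be the minimum-norm interpolant of $\mathbf 1$. For $\lambda=n^{-1/2}$, we have $N_2\le\frac54$, $h\le n^{-1/2}$ and $\mathcal Q\le6/n$. The error is thus $O_P(1/n)$. However, for every $\lambda$, the squared bias plus $N_1/n$ is at least of order

$$\min\{\lambda,1\}^2+\min\{1,(n\lambda)^{-1}\}\gtrsim n^{-2/3}.$$

The right side of (1) with $r=n$ is also at least of order $n^{-2/3}$.

**Assumption 3.4.** For some $\alpha>1$ and $\gamma>0$, $\mu_j\asymp j^{-\alpha}$ and $\xi_j^{*2}\asymp j^{-2\gamma\alpha-1}$.

**Corollary 3.5.** *Under Assumptions 3.1, 3.2 and 3.4, for each $\lambda>0$, with probability at least $1-\exp(-cn^{1/(2\alpha+1)})$,*

$$\|\widehat f_\lambda-f^*\|_n^2\ge cn^{-\frac{2\alpha}{2\alpha+1}}.$$

## 4 Truncated Kernel-based Method

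Let $\mathcal H_{K_r}$ be the span of the minimum-norm interpolants of $\mathbf u_1,\dots,\mathbf u_r$. The estimator $\widehat f_{\lambda,r}$ minimizes (4) over $\mathcal H_{K_r}$. We allow $\lambda=0$. Every statement below holds simultaneously for all minimizers, and the upper bounds include their existence.

### 4.1 The Upper Bound for the Truncated Method

Define

$$\overline{\mathcal Q}=\mathcal Q+\Delta+\frac{\log(e/\iota)}n,\qquad\Delta=\min\Big\{\frac{\kappa\|f^*\|_{K,r}}D\,\mathcal Q,\ \sum_{j\le r}(1-s_j)\xi_j^{*2}\Big\}.$$

The term $\Delta$ vanishes if $\lambda=0$ or $D=\infty$. It is $O(\mathcal Q)$ for targets of bounded RKHS norm.

**Theorem 4.1.** *Let $\iota\in(0,1)$. Suppose that Assumption 3.1 and one of the following conditions hold:*

*(a) $\mathbb E\exp\{(\ell_i(t)-\bar\ell_i(t))^2/(MD)^2\}\le2$ for all $i$ and $t$;*

*(b) $h\log(e(1+N_2)/\iota)\le cD^2$.*

*Then, with probability at least $1-\iota$,*

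$$\mathcal E(\widehat f_{\lambda,r})-\mathcal E(f^*)\le C\overline{\mathcal Q},\qquad\|\widehat f_{\lambda,r}-f^*\|_n^2\le C\overline{\mathcal Q}\Big(1+\frac{nh\overline{\mathcal Q}}{D^2}\Big).$$

For the check and Huber losses, $\ell_i(t)$ is a Lipschitz function of the noise, uniformly in $t$. Sub-Gaussian noise therefore gives (a) after enlarging $M$, and the theorem then places no restriction on $\mathbf K$, $f^*$, $\lambda$ or $r$. Condition (b) needs no moments of the noise.

**Corollary 4.2.** *Suppose that Assumption 3.1 holds, $\|f^*\|_{K,n}\le u$ and $h(N_2+\log(e/\iota))\le c$. With probability at least $1-\iota$,*

$$\max\big\{\|\widehat f_{\lambda,r}-f^*\|_n^2,\ \mathcal E(\widehat f_{\lambda,r})-\mathcal E(f^*)\big\}\le C_u\Big(\mathcal Q+\frac{\log(e/\iota)}n\Big).$$

**The connection with (1).** Suppose that the hypotheses of (1) hold, with $\iota\le1/e$ and $\lambda\le\mu_1\le1$. The inequality defining $\delta_{n,r}$, evaluated at $\sqrt\lambda$, gives

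$$N_1\log^2(1/\iota)\le c'n\lambda^{2\eta}\le c'n\lambda,$$

where $c'$ is small when the constant in that definition is large. Since $N_1\ge\max\{N_2,\frac12\}$, the leverage condition of Corollary 4.2 follows from (3). Moreover,

$$\mathcal Q+\frac{\log(e/\iota)}n\le(u^2+5c')\lambda^{2\eta}+\sum_{j>r}\xi_j^{*2}.$$

Thus Corollary 4.2 implies (1).

### 4.2 Instance-wise Lower Bound

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, for every $\mathbf K$, $f^*$, $\lambda$ and $r$, with probability at least $1-e^{-c(1+n\mathcal Q)}$,*

$$\|\widehat f_{\lambda,r}-f^*\|_n^2\ge c\,\mathcal Q.$$

Comparisons known for the squared loss now transfer to the whole loss family. For example, if $r=\#\{j:\mu_j\ge\lambda\}\ge1$, then $\mathcal Q(0,r)\le4\mathcal Q(\lambda,n)$ (Dhillon et al., 2013). Under the conditions of Corollary 4.2, this truncation is never worse than KM by more than a constant factor and the confidence term.

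### 4.3 The Exact Learning Curve

Consider a sequence of problems in which the constants of Assumption 3.1 stay fixed. Suppose that there are curvatures $w_i$ with

$$\lim_{t\to0}\ \sup_{n,i}\big|\bar\ell_i(t)/t^2-w_i\big|=0.\tag{5}$$

This condition concerns only the expected loss. Let $f^\circ$ be the weighted truncated KRR on pseudo-responses,

$$f^\circ=\operatorname*{argmin}_{f\in\mathcal H_{K_r}}\Big\{\frac1n\sum_iw_i\Big(\theta_i^*-\frac{g_i}{2w_i}-f(\mathbf x_i)\Big)^2+\lambda\|f\|_K^2\Big\}.$$

**Theorem 4.4.** *Suppose that Assumption 3.1 and (5) hold, $\liminf n\mathcal Q>0$, and*

$$nh\mathcal Q\to0,\qquad\sum_iS_{ii}^2=o(n\mathcal Q),\qquad\|(I-S)\theta^*\|_\infty\to0.\tag{6}$$

*Then $\|\widehat f_{\lambda,r}-f^\circ\|_n^2=o_P(\mathcal Q)$. If Assumption 3.2 also holds and $n\mathcal Q\to\infty$, then, in probability,*

$$\frac{\|\widehat f_{\lambda,r}-f^*\|_n^2}{\mathbb E\|f^\circ-f^*\|_n^2}\to1,\qquad\frac{\mathcal E(\widehat f_{\lambda,r})-\mathcal E(f^*)}{\frac1n\sum_iw_i\mathbb E(f^\circ(\mathbf x_i)-\theta_i^*)^2}\to1.$$

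When $w_i=w$ and $\operatorname{Var}(g_i)=\sigma^2$ for all $i$, this reads

$$\|\widehat f_{\lambda,r}-f^*\|_n^2=(1+o_P(1))\Big(\sum_{j\le r}\frac{\lambda^2\xi_j^{*2}+\sigma^2\mu_j^2/(4n)}{(w\mu_j+\lambda)^2}+\sum_{j>r}\xi_j^{*2}\Big).\tag{7}$$

The middle condition in (6) strengthens only slightly the inequality $\sum_iS_{ii}^2\le n\mathcal Q$, which always holds. It allows $N_1$ to be much larger than $n\mathcal Q$.

**Corollary 4.5.** *Suppose that Assumptions 3.1 and 3.4 hold. Take $\lambda=0$ and $r\asymp n^{1/(2\gamma\alpha+1)}$.*

*(i) Let $\gamma>0$. If condition (a) holds, or if $\log(en/\iota)\le cnr^{-\alpha}$, then with probability at least $1-\iota$,*

$$\mathcal E(\widehat f_{0,r})-\mathcal E(f^*)\le C\Big(n^{-\frac{2\gamma\alpha}{2\gamma\alpha+1}}+\frac{\log(e/\iota)}n\Big).$$

*Under the second condition and $\gamma\ge\frac12$, the same bound holds for $\|\widehat f_{0,r}-f^*\|_n^2$.*

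*(ii) Let $\gamma>\frac12$ and $\xi_j^{*2}=j^{-2\gamma\alpha-1}$. Suppose that (5) holds with $w_i=w$, and that $\operatorname{Var}(g_i)=\sigma^2>0$. If $\sigma_*=\sigma/(2w)$ and $r\sim(n/\sigma_*^2)^{1/(2\gamma\alpha+1)}$, then*

$$\|\widehat f_{0,r}-f^*\|_n^2=(1+o_P(1))\Big(1+\frac1{2\gamma\alpha}\Big)\Big(\frac{\sigma_*^2}n\Big)^{\frac{2\gamma\alpha}{2\gamma\alpha+1}}.$$

For fixed $\iota$, the second condition in (i) holds for large $n$ whenever $2\gamma\alpha+1>\alpha$. For $\tau$-quantile regression with a noise density $p$ that is positive and continuous at zero, $\sigma_*^2=\tau(1-\tau)/p(0)^2$.

## 5 Discussions and Conclusion

### 5.1 Comparison and Discussions

Our results differ from those of Wang et al. (2024) in four ways. (a) The variance term is $N_2/n$ in place of $N_1/n$. (b) The confidence level costs an additive $\log(e/\iota)/n$, whereas their rate is $(\log^2(1/\iota)/n)^{2\gamma\alpha/(2\gamma\alpha+1)}$. (c) Their lower bound is a minimax statement for the squared loss. Ours concerns KM and TKM themselves, for each loss and target. (d) We identify the leading constant and allow misspecified targets.

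### 5.2 Conclusion and Future Work

Non-smooth convex losses follow the learning curve of KRR, even when the kernel complexity predicts a slower rate. Our analysis is limited to fixed designs and to expected losses with quadratic growth, which the hinge loss typically lacks. For Lipschitz losses with $\gamma<\frac12$, we obtain the KRR rate for the excess risk, while the bound on $\|\cdot\|_n^2$ carries the extra factor in Theorem 4.1. Random designs and data-driven kernels are left for future work.

## Appendix

Section A contains the estimates shared by all proofs. Sections B, C and D prove Theorems 4.1, 4.3 and 4.4. Section E derives the remaining statements, and Section F collects standard tools.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$ and $R^2=n\mathcal Q$. Moment bounds are turned into tail bounds by $\mathbb P(\|X\|>e\|X\|_{L_p})\le e^{-p}$.

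Let $|z|_\omega^2=\sum_i\omega(z_i)$. Since $\sqrt\omega$ is concave and increasing on $[0,\infty)$, $|\cdot|_\omega$ satisfies the triangle inequality. Since $\min\{t^2,D|t|\}\le\omega(t)\le t^2$,

$$|z|_\omega^2\le\|z\|^2\le|z|_\omega^2\max\{1,\|z\|_\infty/D\}.\tag{8}$$

For $q\in\partial\bar\ell_i(t)$, convexity gives $\bar\ell_i(t)\le tq\le\bar\ell_i(2t)$. Hence

$$c_0\omega(t)\le tq\le4c_1\omega(t),\qquad|q|\le4c_1\sqrt{\omega(t)}.\tag{9}$$

The one-sided derivatives $\ell'_{i,\pm}$ have expectations $\bar\ell'_{i,\pm}$ and differ from them by at most $M$.

## A Analysis of the Score Vector

### A.1 Error Analysis

Let $a_j=\mu_j/(2\lambda)\in(0,\infty]$ for $j\le r$, and $a_j=0$ for $j>r$, so that $s_j=2a_j/(1+2a_j)$. Fix a threshold $a\in(0,\frac12]$. Let $V$ be the span of the $\mathbf u_j$ with $a_j>a$, with dimension $k$ and projector $P$. Define

$$T=\sum_{a_j\le a}a_j\mathbf u_j\mathbf u_j^\top,\qquad B=\sum_{a_j>a}a_j^{-1}\mathbf u_j\mathbf u_j^\top,$$

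$$A=aP+T,\qquad G=aB+I-P,\qquad b=-(I-P)\theta^*.$$

These matrices commute with $S$. Comparing eigenvalues gives $aS\preceq A\preceq S$, $a(I-S)\preceq G\preceq2(I-S)$ and $\|G\|\le1$. Therefore

$$R_a^2:=\|G\theta^*\|^2+\|A\|_F^2=a^2(k+\|B\theta^*\|^2)+\|b\|^2+\|T\|_F^2\in[a^2R^2,4R^2].\tag{10}$$

With $T_i$ the $i$th column of $T$, we also have

$$a^2P_{ii}+\|T_i\|^2\le h,\qquad T_{ii}\le S_{ii}.\tag{11}$$

We minimize out the small eigenvalues by setting

$$F(z)=\min_{y\in\mathbb R^n}\Big\{\sum_i\ell_i\big(z_i+(T^{1/2}y)_i\big)+\tfrac12\|y\|^2\Big\},\qquad\Gamma(z)=F(z)-\sum_i\ell_i(z_i).$$

The function $F$ is convex. Let $\zeta(z)=T^{1/2}y$ at the unique minimizer $y$. By optimality, there is a vector $\psi$ with $\psi_i\in\partial\ell_i(z_i+\zeta_i)$ and $\zeta=-T\psi$. Adding the subgradient inequalities of the terms in the objective shows that any such vector lies in $\partial F(z)$. We denote the one of least norm by $\psi(z)$.

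Let $\widehat v$ be the vector of errors of $\widehat f_{\lambda,r}$ at the design points. Every feasible error vector has the form $b+x+T^{1/2}y$ with $x\in V$. Minimizing $n$ times (4) over $y$ leaves, up to a constant,

$$J(x)=F(b+x)+\langle B\theta^*,x\rangle+\tfrac12\langle x,Bx\rangle,\qquad x\in V.$$

So the solutions correspond to the minimizers $\widehat x=P\widehat v$ of $J$. The optimality conditions for (4) provide $\widehat\psi\in\partial F(b+\widehat x)$ with $P\widehat\psi=-B(\theta^*+\widehat v)$ and

$$\widehat v=b+\widehat x-T\widehat\psi,\qquad\text{and hence}\qquad A\widehat\psi=-G(\theta^*+\widehat v).\tag{12}$$

A superscript $(i)$ means that $\ell_i$ has been replaced by $\bar\ell_i$. Such quantities do not depend on $Y_i$. We write $\mathbb E_i$ for expectation over $Y_i$ alone. The proofs rest on two lemmas.

**Lemma A.1.** *For every $z$, $|\zeta_i-\zeta_i^{(i)}|\le MT_{ii}$. With $\nu_i=z_i+\zeta_i^{(i)}$,*

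$$\bar\ell'_{i,-}(\nu_i-MT_{ii})\le\mathbb E_i\psi_i\le\bar\ell'_{i,+}(\nu_i+MT_{ii}).$$

**Lemma A.2.** *There is $a_*\in(0,\frac12]$, depending only on $M,c_0,c_1$, such that the following hold whenever $a\le a_*$. Here $x,y,z\in\mathbb R^n$ are deterministic, $p\ge2$, and $C$ does not depend on $a$.*

1. $\|\zeta(z)\|_{L_p}\le C\big(\|T\|_F+\|T\|(|z|_\omega+\sqrt p)\big)$.
2. $\|\Gamma(z)-\mathbb E\Gamma(z)\|_{L_p}\le C\sqrt p\,\big(\|T\|_F+\|T\|(|z|_\omega+\sqrt p)\big)$.
3. $\|F(z+y)-F(z)\|_{L_p}\le C(\|T\|_F+|z|_\omega+\|y\|+\sqrt p)^2$.
4. $\|\langle y,\psi(z)\rangle\|_{L_p}\le C\|y\|(\|T\|_F+|z|_\omega+\sqrt p)$, *and* $\|\mathbb E\psi(z)\|\le C(\|T\|_F+|z|_\omega)$.
5. $\frac{c_0}8|x|_\omega^2-CR^2\le\langle x,\mathbb E\psi(b+x)\rangle\le C(|x|_\omega^2+R^2)$.

### A.2 Proof of Lemma A.1

Let $y$ and $y^{(i)}$ be the two minimizers. Both objectives are 1-strongly convex, and they differ by an $M$-Lipschitz function of $(T^{1/2}y)_i$. Adding the two optimality inequalities gives $\|y-y^{(i)}\|^2\le M|\zeta_i-\zeta_i^{(i)}|$. Since $|\zeta_i-\zeta_i^{(i)}|^2\le T_{ii}\|y-y^{(i)}\|^2$, the first claim follows.

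By monotonicity of subgradients, $\ell'_{i,-}(\nu_i-MT_{ii})\le\psi_i\le\ell'_{i,+}(\nu_i+MT_{ii})$. Now apply $\mathbb E_i$. $\square$

### A.3 Proof of Lemma A.2

**Mean and fluctuation.** Lemma A.1, (9) and $\sum_iT_{ii}^2\le\|T\|_F^2$ give

$$\|\mathbb E\psi(z)\|\le C\big(|z|_\omega+\|\zeta(z)\|_{L_2}+\|T\|_F\big).\tag{13}$$

Evaluating each objective at the other's minimizer gives

$$|\Gamma-\Gamma^{(i)}|\le M\max\{|\zeta_i|,|\zeta_i^{(i)}|\}\le M(|\zeta_i^{(i)}|+MT_{ii}).$$

Resampling $Y_i$ therefore changes $\Gamma$ by at most $2M(|\zeta_i|+2MT_{ii})$. Lemma F.1(i), applied to $\pm\Gamma$, yields

$$\|\Gamma(z)-\mathbb E\Gamma(z)\|_{L_p}\le C\sqrt p\,\big(\|\zeta(z)\|_{L_p}+\|T\|_F\big).\tag{14}$$

**A preliminary bound.** Let $\Lambda$ be the smallest number, not below $\|T\|_F$, such that

$$\|\zeta(z)\|_{L_p}\le\Lambda+|z|_\omega+\sqrt p\qquad\text{for all }z\text{ and all }p\ge2.$$

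We take $a_*\le1/(8c_1)$. Then $\Lambda$ is finite, because (9) gives

$$\|\zeta\|\le a\|\psi\|\le a\big(M\sqrt n+4c_1|z|_\omega+4c_1\|\zeta\|\big).$$

**Improving the bound.** The mean of $F(z+y)-F(z)$ lies between $\langle y,\mathbb E\psi(z)\rangle$ and $\langle y,\mathbb E\psi(z+y)\rangle$, which are controlled by (13). Its centered part consists of two terms controlled by (14) and a sum of independent centered variables bounded by $M|y_i|$. Thus

$$\|F(z+y)-F(z)\|_{L_p}\le C(\Lambda+|z|_\omega+\|y\|+\sqrt p)^2.\tag{15}$$

Let $y$ be a unit vector and $\rho=\Lambda+|z|_\omega+\sqrt p$. Convexity gives $\pm\rho\langle y,\psi(z)\rangle\le F(z\pm\rho y)-F(z)$, so

$$\|\langle y,\psi(z)\rangle\|_{L_p}\le C(\Lambda+|z|_\omega+\sqrt p).\tag{16}$$

Let $E$ be a subspace of dimension $d$, with projector $P_E$. By Lemma F.2, $\|P_E\psi\|$ is at most twice the maximum of $\langle y,\psi\rangle$ over at most $6^d$ unit vectors. Applying (16) with exponent $p+d$ gives

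$$\|P_E\psi(z)\|_{L_p}\le C(\Lambda+|z|_\omega+\sqrt p+\sqrt d).$$

Now use $\zeta=-T\psi$, Lemma F.3 and the triangle inequality in $L_{p/2}$. For a constant $C_1\ge1$,

$$\|\zeta(z)\|_{L_p}\le C_1\|T\|(\Lambda+|z|_\omega+\sqrt p)+C_1\|T\|_F.\tag{17}$$

If $a_*\le1/(2C_1)$, the minimality of $\Lambda$ forces $\Lambda\le\Lambda/2+C_1\|T\|_F$. Hence $\Lambda\le2C_1\|T\|_F$, and parts 1–4 follow from (13)–(17).

**Curvature of the mean.** For scalars $t,t'$ and $q\in\partial\bar\ell_i(t+t')$, write $tq=(t+t')q-t'q$. By (9), Young's inequality and subadditivity of $\sqrt\omega$,

$$\tfrac{c_0}4\omega(t)-Ct'^2\le tq\le C(\omega(t)+t'^2).$$

Apply this to both endpoints in Lemma A.1, with $t=x_i$ and $t'=b_i+\zeta_i^{(i)}\pm MT_{ii}$. By part 1 and (10), the terms $t'^2$ contribute at most $C(R^2+a^2|x|_\omega^2)$ after summing and taking expectations. Decreasing $a_*$ proves part 5. $\square$

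## B Proof of Theorem 4.1

Take $a=a_*$, $R_0^2=n\overline{\mathcal Q}$ and $\rho=L_0R_0$, where $L_0\ge1$ is chosen below. By (10), $k+\|B\theta^*\|^2+\|b\|^2+\|T\|_F^2\le CR^2$. Define

$$\varphi(x)=F(b+x)-F(b),\qquad\mathcal B=\{x\in V:|x|_\omega\le\rho\}.$$

The set $\mathcal B$ is a symmetric convex body in $V$. For $x\in V$, (11) gives $\|x\|_\infty\le C\sqrt h\|x\|$. By (8),

$$\rho_2:=\sup_{x\in\mathcal B}\|x\|\le\rho+C\sqrt h\,\rho^2/D.\tag{18}$$

Let $\mathcal N$ be an $\epsilon$-net of $\partial\mathcal B$ as in Lemma F.2, and let $\mathcal Z=\mathcal N\cup2\mathcal N\cup8\mathcal N$. If $k=0$, take $\mathcal N=\{0\}$ and go directly to the last step.

**Bounding the fluctuations.** We claim that, with probability at least $1-\iota/2$,

$$\max_{x\in\mathcal Z}|\varphi(x)-\mathbb E\varphi(x)|\le C_\epsilon R_0\rho+C\sqrt c\,\rho^2,\tag{19}$$

where $c$ is the constant in (b). A union bound over $\mathcal Z$ needs moments of order $p\le C_\epsilon R_0^2$. By part 2 of Lemma A.2, the terms involving $\Gamma$ contribute at most $C_\epsilon R_0\rho$. The remaining term is

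$$X(x)=\sum_i\big[(\ell_i-\bar\ell_i)(b_i+x_i)-(\ell_i-\bar\ell_i)(b_i)\big].$$

Under (a), the $i$th summand has sub-Gaussian norm at most $C\min\{|x_i|,D\}\le C\sqrt{\omega(x_i)}$. Hence $\|X(x)\|_{L_p}\le C\sqrt p\,\rho$, which proves (19).

Under (b), let $\varepsilon$ be a Rademacher vector and $y=P\varepsilon$. Split the coordinates of $x\in\mathcal B$ according to whether $|x_i|\le D$. For every $t\ge0$,

$$|\langle\varepsilon,x\rangle|=|\langle y,x\rangle|\le\|y\|\rho+t\rho^2/D+\|(|y|-t)_+\|\rho_2.$$

Integrating Hoeffding's inequality gives $\mathbb E(|y_i|-t)_+^2\le4P_{ii}e^{-t^2/(2P_{ii})}$. For $t^2=2\max_iP_{ii}\log k$, these terms sum to at most 4. By Lemma F.1(ii),

$$\mathbb E\sup_{8\mathcal B}|X|\le C\big(\sqrt k\,\rho+\sqrt{h\log k}\,\rho^2/D+\rho_2\big).$$

Evaluating at the maximizer shows that this supremum has $V^+\le C\rho_2^2$ in Lemma F.1(i). With probability at least $1-\iota/4$, it therefore exceeds its mean by at most $C\rho_2\sqrt{\log(e/\iota)}$. Together with (18) and (b), this proves (19).

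**Locating $\widehat x$.** Convexity and part 5 of Lemma A.2 give

$$\mathbb E\varphi\le C_2\rho^2\ \text{ on }8\mathcal B,\qquad\mathbb E[\varphi(2x)-\varphi(x)]\ge\tfrac{c_0}8\rho^2-CR^2\ \text{ for }x\in\partial\mathcal B,$$

where $C_2$ does not depend on $\epsilon$ or $L_0$. Fix $\epsilon=\min\{\frac12,c_0/(100(C_2+1))\}$. Choose $L_0$ large and $c$ small so that the right side of (19) is at most $\min\{1,c_0/100\}\rho^2$.

On the event (19), Lemma F.2 shows that $\varphi$ is $(C_2+1)\rho^2$-Lipschitz on $2\mathcal B$ in the gauge of $\mathcal B$. Passing from the net to the boundary,

$$\varphi(2x)-\varphi(x)\ge\tfrac{c_0}{16}\rho^2-CR^2\qquad\text{for all }x\in\partial\mathcal B.$$

The other part of $J(2x)-J(x)$ is $\Pi=\langle B\theta^*,x\rangle+\frac32\langle x,Bx\rangle$. We bound it in two ways. First, by Cauchy–Schwarz,

$$\Pi\ge-\tfrac16\langle\theta^*,B\theta^*\rangle\ge-Cn\sum_{j\le r}(1-s_j)\xi_j^{*2}.$$

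Second, $\Pi<0$ requires $\lambda>0$ and $\langle x,Bx\rangle\le\langle\theta^*,B\theta^*\rangle$. In that case (2) gives $\|x\|_\infty\le\kappa\|f^*\|_{K,r}$, and (8) gives

$$\Pi\ge-\|B\theta^*\|\|x\|\ge-CR\rho\,(1+\kappa\|f^*\|_{K,r}/D)^{1/2}.$$

By the definition of $\Delta$, the better of the two bounds is at least $-CR_0\rho$. For large $L_0$, we conclude that $J(2x)>J(x)$ on $\partial\mathcal B$. By convexity along rays, $J$ attains its minimum and all its minimizers lie in $2\mathcal B$.

**Bounding $T\widehat\psi$.** Let $E_j,d_j,\pi_j$ be given by Lemma F.3 for $T$, and put $\rho_j=\rho+\sqrt{d_j+j}$. Let $\mathcal N_j$ be a $\frac12$-net of the unit sphere of $E_j$, scaled by $2\rho_j$. Apply part 3 of Lemma A.2 with $p=C(k+d_j+j+\log(e/\iota))\le C\rho_j^2$ and take a union bound. With probability at least $1-\iota/2$,

$$\varphi(x+y)-\varphi(x)\le C\rho_j^2\qquad\text{for all }j\ge1,\ x\in8\mathcal N,\ y\in\mathcal N_j.$$

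On this event and (19), convexity gives $\varphi\le C\rho_j^2$ on the set $4\mathcal B+\{y\in E_j:\|y\|\le\rho_j\}$. The set is symmetric and $\varphi(0)=0$, so the bound also holds for $|\varphi|$. Since $\langle y,\widehat\psi\rangle\le\varphi(\widehat x+y)-\varphi(\widehat x)$, we obtain $\|P_{E_j}\widehat\psi\|\le C\rho_j$. Lemma F.3 then gives $\|T\widehat\psi\|\le C\rho$.

By (12), $|\widehat v|_\omega\le C\rho$ and $\|\widehat v\|\le C\rho+2\rho_2$. The theorem follows from Assumption 3.1 and (18). $\square$

## C Proof of Theorem 4.3

The next lemma compares $\widehat\psi$ with the score $g=(g_i)_i$ at the target.

**Lemma C.1.** *Under Assumption 3.1, for each $\epsilon\in(0,1)$ there is a threshold $a\le\min\{a_*,\epsilon\}$, depending only on $\epsilon,M,c_0,c_1$, with the following property. For any $\bar R\ge R_a$ and $p_0\ge1$, with probability at least $1-e^{-p_0}$, every solution with $\|\widehat x\|\le\bar R$ satisfies*

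$$\|A(\widehat\psi-g)\|\le C\epsilon\,(\bar R+\|A\|\sqrt{p_0}),$$

*where $C$ does not depend on $\epsilon$.*

*Proof of Theorem 4.3.* Let $X=\|G\theta^*+Ag\|$. By (12),

$$\|\widehat v\|\ge\|G\widehat v\|\ge X-\|A(\widehat\psi-g)\|.\tag{20}$$

Put $m=R_a^2/\|A\|^2$, so that $m\ge\max\{1,R^2\}$ by (10). The constants in this paragraph do not depend on $a$. Assumption 3.2 gives $\mathbb EX^2\asymp R_a^2$, and Lemma F.1(iii) gives $\mathbb EX^4\le CR_a^4$. By the Paley–Zygmund inequality, $\mathbb P(X\ge c_2R_a)\ge c_2$ for some $c_2\in(0,1)$. In particular, $\mathbb EX\ge2c_3R_a$ with $c_3=c_2^2/2$. Using Lemma F.1(iii) again, there is $c_4>0$ with

$$\mathbb P(X<c_3R_a)\le\min\{1-c_2,\,2e^{-cm}\}\le e^{-2c_4m}.$$

Choose $C_3\ge1$ such that $e^{-2c_4m}+e^{-C_3m}\le e^{-c_4m}$ for all $m\ge1$. Apply Lemma C.1 with $\bar R=R_a$ and $p_0=C_3m$, taking $\epsilon$ so small that its bound is at most $c_3R_a/2$. With probability at least $1-e^{-c_4m}$, every solution has either $\|\widehat v\|\ge\|\widehat x\|>R_a$ or, by (20), $\|\widehat v\|\ge c_3R_a/2$. Since $R_a\ge aR$, the theorem follows. $\square$

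### C.1 Proof of Lemma C.1

Consider the convex function

$$\Phi(z)=F(z)-F(0)-\langle g,z\rangle=\sum_i[\ell_i(z_i)-g_iz_i]+\Gamma(z)-\Gamma(0).$$

**Bounding $\Phi$ at one point.** Each summand is nonnegative. Let $X_i=(\ell_i(z_i)-g_iz_i-c_1z_i^2)_+$. Then $X_i\le2M|z_i|$ and $\mathbb EX_i\le c_1z_i^2$. For $\vartheta>0$,

$$\log\mathbb Ee^{\vartheta X_i}\le\begin{cases}c_1e^{1/\epsilon^2}\vartheta z_i^2&\text{if }2M\vartheta|z_i|\le\epsilon^{-2},\\2M\vartheta|z_i|\le4M^2\epsilon^2\vartheta^2z_i^2&\text{otherwise.}\end{cases}$$

The first case uses $e^t-1\le te^t$. Set $K_\epsilon=1+c_1(1+e^{1/\epsilon^2})$. By Chernoff's bound, the sum in $\Phi(z)$ is at most $K_\epsilon\|z\|^2+4M\epsilon\|z\|\sqrt p$ with probability at least $1-e^{-p}$.

Convexity and part 4 of Lemma A.2 give $|\mathbb E\Gamma(z)-\mathbb E\Gamma(0)|\le C\|z\|(\|z\|+\bar R)$. Now use part 2. If $\|z\|\le5\rho$ and $p\ge2$, then with probability at least $1-3e^{-p}$,

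$$|\Phi(z)|\le C\big(K_\epsilon\rho^2+\epsilon\rho\sqrt p+\rho\bar R+\sqrt p\,(\bar R+a\rho+a\sqrt p)\big).$$

Choose $a=\min\{a_*,\epsilon^2/K_\epsilon^2\}$ and $\rho=\bar R/\epsilon+\sqrt{ap}$. The bound becomes

$$|\Phi(z)|\le C\rho\,(K_\epsilon\bar R/\epsilon+\epsilon\sqrt p).\tag{21}$$

**Passing to the subgradient.** Let $E_j,d_j,\pi_j$ be given by Lemma F.3 for $A$. Each $E_j$ contains $V$. Take $p_j=3(d_j+j+p_0)$, and let $\rho_j$ be the corresponding radius. Let $\mathcal N_j$ be a $\frac12$-net of the unit sphere of $E_j$, scaled by $4\rho_j$. Since $\|b\|\le\rho_j$, a union bound shows that (21) holds at $b$ and on $b+\mathcal N_j$, for all $j$, with probability at least $1-e^{-p_0}$.

By Lemma F.2, the same bound, with a larger constant, holds for $|\Phi(b+x)-\Phi(b)|$ on $\{x\in E_j:\|x\|\le2\rho_j\}$. Since $\widehat\psi-g\in\partial\Phi(b+\widehat x)$ and $\|\widehat x\|\le\rho_j$,

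$$\|P_{E_j}(\widehat\psi-g)\|\le C(K_\epsilon\bar R/\epsilon+\epsilon\sqrt{p_j}).$$

Sum these bounds with Lemma F.3, and use $\|A\|K_\epsilon/\epsilon\le aK_\epsilon/\epsilon\le\epsilon$. $\square$

## D Proof of Theorem 4.4

The quadratic losses $\ell_i^\circ(t)=g_it+w_it^2$ satisfy Assumption 3.1 with $D=\infty$, and their estimator is $f^\circ$. We mark the corresponding objects by $\circ$. In particular, $v^\circ$ is the error vector and $x^\circ=Pv^\circ$. Let $W=\operatorname{diag}(w_i)$. Theorem 4.1 gives $\|v^\circ\|=O_P(R)$.

**Lemma D.1.** *Fix $a\le a_*$. Let $z,z'$ be deterministic sequences with $\|z\|+\|z'\|=O(R)$ and $\|z\|_\infty+\|z'\|_\infty\to0$. Put $Z=(F-F^\circ)(z')-(F-F^\circ)(z)$. Under the hypotheses of the first part of Theorem 4.4, $\log\mathbb Ee^{\vartheta Z}=o(R^2)$ for every fixed $\vartheta\in\mathbb R$.*

*Proof of Theorem 4.4.* Fix $\epsilon\in(0,1)$ and take $a$ from Lemma C.1.

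**The component in $V$.** Comparing eigencomponents gives $b+(I-S)\theta^*=S(b+B\theta^*/2)$. Since $\|Sy\|_\infty\le\sqrt h\|y\|$, conditions (6) imply $\|b\|_\infty\to0$. By (11), $\|x\|_\infty\to0$ for $x\in V$ with $\|x\|=O(R)$. Lemma D.1 thus applies to $z=b$ and $z'=b+x$. It does so uniformly over $\|x\|\le L_0R$ for fixed $L_0$, because the sequences in the lemma are arbitrary.

Let $\Xi(x)=(J-J^\circ)(x)-(J-J^\circ)(0)$. For all fixed $\delta,\vartheta>0$,

$$\mathbb P(|\Xi(x)|>\delta R^2)\le2\exp\{-(\vartheta\delta-o(1))R^2\}.$$

Since $k=O(R^2)$ and $\vartheta$ is arbitrary, $\Xi=o_P(R^2)$ uniformly on any net of fixed relative mesh in such a ball.

The quadratic $F^\circ$ has Hessian $((2W)^{-1}+T)^{-1}$. So the Hessian of $J^\circ$ is bounded above and below, and its minimizer $x^\circ$ has norm $O_P(R)$. Hence $J^\circ$ is $O_P(R)$-Lipschitz on these balls. Lemma F.2, applied on a coarse net, gives the same property for $J$. Refining the net now yields

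$$\sup_{x\in V,\ \|x\|\le L_0R}|\Xi(x)|=o_P(R^2).$$

With probability tending to one, $J(x)>J(x^\circ)$ on the sphere $\|x-x^\circ\|=\delta R$. By convexity, $\|\widehat x-x^\circ\|=o_P(R)$.

**The remaining component.** By (12),

$$\widehat v-v^\circ=(\widehat x-x^\circ)-T(\widehat\psi-g)+2TWv^\circ.$$

Given $\iota$, choose $L_0\ge2$, independently of $\epsilon$, such that $\|v^\circ\|\le(L_0-1)R$ with probability at least $1-\iota$ for large $n$. Apply Lemma C.1 with $\bar R=L_0R$ and $p_0=\log(e/\iota)$, and recall that $\|T\|\le\epsilon$. With probability at least $1-2\iota-o(1)$,

$$\|\widehat v-v^\circ\|\le C\epsilon(L_0+\sqrt{p_0})R.$$

As $\epsilon$ and $\iota$ are arbitrary, the first claim follows.

**The exact risk.** Identity (12) gives $G\theta^*+Ag=-(G+2AW)v^\circ$. Under Assumption 3.2, it follows that $\mathbb E\|v^\circ\|^2\gtrsim R^2$. The map $g\mapsto v^\circ$ is affine and, by strong convexity, $(2c_0)^{-1}$-Lipschitz. By Lemma F.1(iii), $\|v^\circ\|$ and $\|W^{1/2}v^\circ\|$ have bounded variance. When $R\to\infty$, their squares are therefore equivalent in probability to their expected squares. This proves the first ratio.

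Next, each term of $v^\circ=b+x^\circ-Tg-2TWv^\circ$ is $o_P(1)$ in supremum norm. This follows from (11) and, for $Tg$, from

$$\mathbb E\sum_i(Tg)_i^4\le C\sum_i\|T_i\|^4\le ChR^2\to0.$$

By (5), $\sum_i\bar\ell_i(v_i^\circ)=(1+o_P(1))\|W^{1/2}v^\circ\|^2$. By (9), replacing $v^\circ$ with $\widehat v$ changes this sum by at most $C(\|\widehat v\|+\|v^\circ\|)\|\widehat v-v^\circ\|=o_P(R^2)$. This proves the second ratio. $\square$

### D.1 Proof of Lemma D.1

Define the linearization error

$$\chi(y)=\psi(y)-g-2W(y+\zeta(y)).$$

Since $\psi^\circ=g+2W(y+\zeta^\circ)$ and $\zeta-\zeta^\circ=-T(\psi-\psi^\circ)$, we have $\psi-\psi^\circ=(I+2WT)^{-1}\chi$, where $\|2WT\|\le\frac12$. Moreover,

$$Z=\int_0^1\big\langle z'-z,\ (\psi-\psi^\circ)(z+t(z'-z))\big\rangle\,dt.\tag{22}$$

All estimates below are uniform over $\vartheta$ in a fixed bounded interval.

**The tilted law.** Let $\mathbb E_\vartheta$ denote expectation under the density $\varrho=e^{\vartheta Z}/\mathbb Ee^{\vartheta Z}$. Part 4 of Lemma A.2 and (22) give $\|Z\|_{L_p}\le CR(R+\sqrt p)$ for all $p\ge2$. Hence $|\log\mathbb Ee^{\vartheta Z}|=O(R^2)$ and $\log\mathbb E\varrho^2=O(R^2)$. For $p=2+R^2$ and any $X\ge0$, the Jensen and Cauchy–Schwarz inequalities give

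$$\mathbb E_\vartheta X\le(\mathbb E_\vartheta X^{p/2})^{2/p}\le(\mathbb E\varrho^2)^{1/p}\|X\|_{L_p}\le C\|X\|_{L_p}.\tag{23}$$

The derivative of $\log\mathbb Ee^{\vartheta Z}$ is $\mathbb E_\vartheta Z$. By (22), it suffices to prove that $\|\mathbb E_\vartheta\chi(y)\|=o(R)$ uniformly for $y$ between $z$ and $z'$.

**Leaving out one observation.** Fix such a $y$ and set

$$m_i=MT_{ii}+|z_i|+|z_i'|+\sum_{x\in\{z,z',y\}}\big(|\zeta_i^{(i)}(x)|+|\zeta_i^{\circ(i)}(x)|\big).$$

This quantity does not depend on $Y_i$. By Lemma A.1, dropping the superscripts $(i)$ changes it by $O(T_{ii})$. We apply (23) together with part 1 of Lemma A.2 for the sum, and together with part 4 and $\zeta_i=-\langle T_i,\psi\rangle$ for the maximum. This gives

$$\sum_i\mathbb E_\vartheta m_i^2=O(R^2),\qquad\max_i\mathbb E_\vartheta m_i^2=O\big(\|z\|_\infty^2+\|z'\|_\infty^2+hR^2\big)=o(1).\tag{24}$$

For every $\delta>0$ there is $C_\delta$ such that $|q-2w_it|\le\delta|t|+C_\delta t^2$ for all $q\in\partial\bar\ell_i(t)$. For small $t$, this follows from (5) by placing $q$ between the difference quotients from $t$ to $(1\pm\delta')t$, with $\delta'$ small. For other $t$, it follows from (9). Lemma A.1 therefore gives

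$$|\mathbb E_i\chi_i|\le\delta m_i+C_\delta m_i^2+CT_{ii}.$$

Also, $|\psi_i-g_i|\le\ell'_{i,+}(m_i)-\ell'_{i,-}(-m_i)$. By (9), $\mathbb E_i|\chi_i|\le Cm_i$ and $|\chi_i|\le C(1+m_i)$.

Each of the four terms of $Z$ differs from its version with superscript $(i)$ by at most $Mm_i$. Under the tilted law, the conditional density of $Y_i$ given the other responses is $e^{\vartheta Z}/\mathbb E_ie^{\vartheta Z}$. If $m_i\le1$, this density is $1+O(m_i)$, so tilting changes the conditional mean of $\chi_i$ by $O(m_i^2)$. If $m_i>1$, then $|\chi_i|\le Cm_i^2$ directly. Combining the two cases,

$$|\mathbb E_\vartheta\chi_i|\le\delta\,\mathbb E_\vartheta m_i+C_\delta\,\mathbb E_\vartheta m_i^2+CT_{ii}.$$

Square and sum over $i$. By (24), (11) and (6), $\|\mathbb E_\vartheta\chi\|^2\le C\delta^2R^2+o(R^2)$. Since $\delta$ is arbitrary, the lemma follows. $\square$

## E Proofs of the Remaining Results

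*Corollary 4.2.* Condition (b) holds because $\log(1+N_2)\le N_2$, and $\Delta\le\kappa u\mathcal Q$. Since $(1-s_j)^2\mu_j\le\lambda+\mu_r$ for all $j$, the squared bias is at most $(\lambda+\mu_r)u^2$. By (3), $nh\overline{\mathcal Q}\le C_u$. Now apply Theorem 4.1. $\square$

*Theorem 3.3.* By the representer theorem, this is the case $r=n$ of Corollary 4.2 and Theorem 4.3. $\square$

*Corollary 3.5.* Let $\lambda_n=n^{-\alpha/(2\alpha+1)}$. If $\lambda\ge\lambda_n$, the bias term with $j=1$ is at least $c\lambda_n^2$. Otherwise $N_2\ge c\lambda_n^{-1/\alpha}$. In both cases $\mathcal Q\ge c\lambda_n^2$, and Theorem 4.3 applies. $\square$

*Corollary 4.5.* Here $\Delta=0$, $N_2=r$, $h\le Cr^\alpha/n$ and $\mathcal Q\asymp r^{-2\gamma\alpha}$. The second condition in (i) implies (b). If also $\gamma\ge\frac12$, it gives $nh\overline{\mathcal Q}\le C$. Theorem 4.1 proves (i).

For (ii), both $nh\mathcal Q$ and, by (2), $\|(I-S)\theta^*\|_\infty^2$ are $O(r^{\alpha-2\gamma\alpha})=o(1)$. Since $S$ is a projector, $\sum_iS_{ii}^2\le hr=o(n\mathcal Q)$. Thus (7) applies, and the expression in parentheses there is asymptotic to $\sigma_*^2r/n+r^{-2\gamma\alpha}/(2\gamma\alpha)$. Substituting $r$ completes the proof. $\square$

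## F Supporting Lemmas

**Lemma F.1.**

*(i) (Boucheron et al., 2005, Theorem 2.) Let $Z$ be a function of independent variables $Y_1,\dots,Y_n$, and let $Z_i'$ be its value after resampling $Y_i$. Put $V^+=\sum_i\mathbb E[(Z-Z_i')_+^2\mid Y_1,\dots,Y_n]$. For $p\ge2$,*

$$\|(Z-\mathbb EZ)_+\|_{L_p}\le2\sqrt p\,\|\sqrt{V^+}\|_{L_p}.$$

*(ii) (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12.) Let $X_i$ be independent, centered, $M$-Lipschitz random functions with $X_i(0)=0$. For bounded $\mathcal T\subset\mathbb R^n$ and a Rademacher vector $\varepsilon$,*

$$\mathbb E\sup_{x\in\mathcal T}\Big|\sum_iX_i(x_i)\Big|\le4M\,\mathbb E\sup_{x\in\mathcal T}|\langle\varepsilon,x\rangle|.$$

*(iii) (Wainwright, 2019, Theorem 3.24.) If $g$ has independent coordinates in $[-M,M]$ and $\varphi$ is convex and 1-Lipschitz, then*

$$\mathbb P(|\varphi(g)-\mathbb E\varphi(g)|\ge t)\le2e^{-t^2/(8M^2)}.$$

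**Lemma F.2.** *Let $\mathcal B$ be a symmetric convex body in dimension $d$, and let $\epsilon\le\frac12$. In the gauge of $\mathcal B$, the boundary has an $\epsilon$-net $\mathcal N$ with at most $(3/\epsilon)^d$ points, and $\operatorname{conv}\mathcal N\supset\frac12\mathcal B$. If $\varphi$ is convex, $\varphi(0)=0$ and $\varphi\le\Theta$ on $8\mathcal N$, then $|\varphi|\le\Theta$ on $4\mathcal B$, and $\varphi$ is $\Theta$-Lipschitz on $2\mathcal B$ in that gauge.*

*Proof.* The cardinality follows by comparing volumes. The support function of $\mathcal N$ is at least $1-\epsilon$ times that of $\mathcal B$, which gives the inclusion. Hence $\varphi\le\Theta$ on $4\mathcal B$, and there $\varphi(x)\ge-\varphi(-x)\ge-\Theta$. Any segment in $2\mathcal B$ can be extended by length 2 inside $4\mathcal B$, so its slope is at most $2\Theta/2$. $\square$

**Lemma F.3.** *Let $A\succeq0$. For $j\ge1$, let $E_j$ be the span of its eigenvectors with eigenvalue above $2^{-j}\|A\|$. Put $d_j=\dim E_j$ and $\pi_j=4^{1-j}\|A\|^2$. Then, for every $y$,*

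$$\|Ay\|^2\le\sum_j\pi_j\|P_{E_j}y\|^2,\qquad\sum_j\pi_jd_j\le6\|A\|_F^2,\qquad\sum_jj\pi_j\le2\|A\|^2.$$

*Proof.* An eigenvalue $t\in(2^{-m}\|A\|,2^{1-m}\|A\|]$ is counted exactly when $j\ge m$, and $t^2\le\sum_{j\ge m}\pi_j\le\frac{16}3t^2$. This gives the first two claims. The last follows from $\sum_jj4^{1-j}=16/9$. $\square$
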